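# A Counting Proof of Consistency for Support Vector Machines with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Grandvalet, Rakotomamonjy, Keshet and Canu stating that kernel machines trained with the double hinge loss are strongly universally consistent for classification with a reject option. The standard routes to almost sure convergence go through a concentration inequality. We show that it suffices to train on $m$ additional examples and to count terms in the $m$th power of a sum. Besides this count, the only probabilistic tools are Markov's inequality, the Borel–Cantelli lemma and the law of large numbers for bounded variables. The proof covers arbitrary asymmetric costs, and it holds with the condition $n\lambda_n^2/\log n\to\infty$ on the regularization parameter relaxed to $n\lambda_n/\log n\to\infty$.

## 1 Introduction

A classifier that is allowed to abstain should do so when the posterior probability falls between two thresholds (Chow, 1970). Grandvalet et al. (2008) designed the double hinge loss to locate these thresholds. Their Theorem 1 states that the risk of the resulting Support Vector Machine (SVM) converges almost surely to the Bayes risk. Their proof lists the minimizers of the conditional expected loss, and leaves the statistical work to the general theory of Steinwart (2005).

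That work can be done in several ways. One may bound deviations uniformly over a ball of functions, using symmetrization, contraction and McDiarmid's inequality (Bartlett & Mendelson, 2002). One may represent the infinite-sample solution by a subgradient and apply an exponential inequality in Hilbert space (Steinwart & Christmann, 2008). The simplest route we know of combines algorithmic stability with McDiarmid's inequality (Bousquet & Elisseeff, 2002). Leave-one-out arguments are shorter still (Zhang, 2004), but they bound the expected risk, and so give only convergence in probability.

We show that leaving out $m$ examples instead of one gives almost sure convergence with hardly more effort. The $m$th power of a risk is the expected product of the losses on $m$ new examples. Training on these examples barely changes their losses, and makes them exchangeable with all the other training losses. Their expected product can then be bounded by counting.

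Section 2 sets the notation and splits the risk into one term per threshold. Section 3 reduces consistency to the convergence of the expected double hinge loss. Section 4 gives the counting argument and deduces the theorem.

## 2 Problem Setting and Chow's Rule

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathcal X\times\{-1,+1\}$, and let $\eta(\mathbf x)=\mathrm P(Y=1\mid X=\mathbf x)$. A decision rule $d$ takes values in $\{-1,0,+1\}$, where $0$ stands for rejection. On an example labeled $\pm1$, an error costs $c_\pm>0$ and a rejection costs $r_\pm>0$. The risk $R(d)$ is the expected cost. Like Grandvalet et al. (2008), we assume $c_-r_++c_+r_-<c_-c_+$. The quantities

$$
w_-=c_+-r_++r_-\,,\qquad w_+=c_--r_-+r_+\,,\qquad p_-=\frac{r_-}{w_-}\,,\qquad p_+=\frac{c_--r_-}{w_+}
$$

then satisfy $w_\pm>0$ and $0<p_-<p_+<1$.

Given the pattern, the decisions $-1$, $0$ and $+1$ have expected costs $c_+\eta$, $\;r_+\eta+r_-(1-\eta)$ and $c_-(1-\eta)$. Taking successive differences, and omitting the argument $X$, we get

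$$
R(d)=\mathrm E\big[\,c_+\eta+w_-(p_--\eta)\,\mathbf 1\{d\ge0\}+w_+(p_+-\eta)\,\mathbf 1\{d=1\}\,\big]. \tag{1}
$$

Chow's rule $d^*$ returns $+1$ if $\eta>p_+$, returns $-1$ if $\eta<p_-$, and rejects otherwise. It minimizes each term of (1) pointwise, so $R(d^*)$ is the Bayes risk.

## 3 Training Criterion and Excess Risk

Let $H(q)=-q\log q-(1-q)\log(1-q)$, with $H(0)=H(1)=0$. The double hinge loss can be written as

$$
\ell(+1,t)=\max_{q\in\{p_-,\,p_+,\,1\}}\{qt+H(q)\}-t\,,\qquad
\ell(-1,t)=\max_{q\in\{0,\,p_-,\,p_+\}}\{qt+H(q)\}\,. \tag{2}
$$

It is nonnegative, convex and 1-Lipschitz in $t$. For a score function $f$, we write $\ell_i(f)=\ell(Y_i,f(X_i))$ and $L(f)=\mathrm E\,\ell(Y,f(X))$, the expectation being over $(X,Y)$ only. For $\lambda_n>0$, training returns

$$
f_n^*=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell_i(f)+\lambda_n\|f\|_{\mathcal H}^2\,. \tag{3}
$$

With the thresholds $f_\pm=\log(p_\pm/(1-p_\pm))$, the rule $d_f$ returns $+1$ if $f>f_+$, returns $-1$ if $f<f_-$, and rejects otherwise.

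**The Function Space** We use two properties of $\mathcal H$.

- **(A)** $\mathcal H$ is a separable Hilbert space of measurable functions, and there is $\kappa>0$ such that $|f(\mathbf x)|\le\kappa\|f\|_{\mathcal H}$ for all $f$ and $\mathbf x$.
- **(B)** $\mathcal H$ is dense in $L^1(\mathrm P_X)$.

The original theorem is set in the framework of Steinwart (2005): $\mathcal X$ is a compact metric space, and $\mathcal H$ has a continuous reproducing kernel $k$ and is dense in the continuous functions. In that case (A) holds with $\kappa^2=\max_{\mathbf x}k(\mathbf x,\mathbf x)$. Separability follows because the functions $k(\cdot,\mathbf x)$, for $\mathbf x$ in a countable dense set, span a dense subspace. Property (B) holds for every distribution, since continuous functions are dense in $L^1(\mathrm P_X)$.

Under (A), a criterion of the form (3) is continuous and strongly convex, so it has a unique minimizer. This minimizer is measurable in the sample, being a limit of near-minimizers picked from a fixed countable dense set.

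**Slopes at the Thresholds** The function $q\mapsto qt+H(q)$ is strictly concave on $[0,1]$, with derivative $t-\log(q/(1-q))$. At $t=f_\pm$, both maxima in (2) are thus attained only at $q=p_\pm$. By continuity, this remains true for $|t-f_\pm|\le\delta$, where $\delta>0$ depends only on $p_-$ and $p_+$. Hence the convex function

$$
C_\eta(t)=\eta\,\ell(+1,t)+(1-\eta)\,\ell(-1,t)
$$

has slope $p_\pm-\eta$ on $[f_\pm-\delta,f_\pm+\delta]$. A score on the wrong side of a threshold can therefore be improved by a step of length $\delta$, which gives the following bound.

**Lemma 1.** *Assume (A) and (B), and let $L^*=\inf_{g\in\mathcal H}L(g)$. For every $f\in\mathcal H$,*

$$
R(d_f)-R(d^*)\le\frac{c_++c_-}{\delta}\,\big(L(f)-L^*\big).
$$

*Proof.* Let $A_\pm=\{\mathbf x:(\eta(\mathbf x)-p_\pm)(f(\mathbf x)-f_\pm)\le0\}$. Outside $A_\pm$, the indicator multiplying $w_\pm$ in (1) is the same for $d_f$ and $d^*$, so

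$$
R(d_f)-R(d^*)\le\sum_\pm w_\pm\,\mathrm E\big[|\eta-p_\pm|\,\mathbf 1_{A_\pm}\big]. \tag{4}
$$

Fix one of the two signs, and let $\tilde f=f+\delta\,\mathrm{sign}(\eta-p_\pm)\,\mathbf 1_{A_\pm}$. At a point of $A_\pm$ with $\eta>p_\pm$, the score moves up within $(-\infty,f_\pm+\delta]$, where the slope of $C_\eta$ is at most $p_\pm-\eta$. If instead $\eta<p_\pm$, it moves down within $[f_\pm-\delta,\infty)$, where the slope is at least $p_\pm-\eta$. Either way, $C_\eta$ drops by at least $\delta|\eta-p_\pm|$. Hence

$$
\delta\,\mathrm E\big[|\eta-p_\pm|\,\mathbf 1_{A_\pm}\big]\le L(f)-L(\tilde f)\le L(f)-L^*,
$$

where $L(\tilde f)\ge L^*$ follows from (B), since $L$ is 1-Lipschitz on $L^1(\mathrm P_X)$. Insert this in (4) and use $w_-+w_+=c_++c_-$. $\square$

**Note on Related Bounds** Bounds of this type are known. Bartlett and Wegkamp (2008) proved one for symmetric costs, and Frongillo and Waggoner (2021) treated general consistent polyhedral losses. The role of the slopes at the thresholds appears in Yuan and Wegkamp (2010), and the splitting into weighted binary problems in Kimes et al. (2014). The proof above is arranged so that neither the hinge locations nor the minimizers of $C_\eta$ are needed.

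## 4 SVMs with Additional Examples

It remains to show that $L(f_n^*)\to L^*$ almost surely. We first bound one moment for a fixed sample size, and then let the order of that moment grow with $n$.

### 4.1 Bounding a Moment

Fix $g\in\mathcal H$, and let $M=\sup_{\mathbf x,y}\ell(y,g(\mathbf x))$, which is finite by (A). For integers $n,m\ge1$, define

$$
\varepsilon=\frac{\kappa^2m}{n\lambda_n}\,,\qquad
B=\frac1n\sum_{i=1}^n\ell_i(g)+\lambda_n\|g\|_{\mathcal H}^2+\frac mn\,M+\Big(1+\frac mn\Big)\varepsilon\,. \tag{5}
$$

The variable $B$ is positive and depends only on the first $n$ examples.

**Lemma 2.** *Under (A), $\ \mathrm E\big[(L(f_n^*)/B)^m\big]\le1$.*

*Proof.* Write $f=f_n^*$ and $T=\{n+1,\dots,n+m\}$. The function $f$ minimizes

$$
J(u)=\sum_{i=1}^n\ell_i(u)+n\lambda_n\|u\|_{\mathcal H}^2\,.
$$

Let $h$ minimize $J+\sum_{i\in T}\ell_i$. By uniqueness, $h$ is a symmetric function of the $n+m$ examples.

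**Adding the Examples** We have

$$
n\lambda_n\|h-f\|_{\mathcal H}^2\ \le\ J(h)-J(f)\ \le\ \sum_{i\in T}\big(\ell_i(f)-\ell_i(h)\big)\ \le\ m\kappa\,\|h-f\|_{\mathcal H}\,. \tag{6}
$$

These inequalities use, in turn, the strong convexity of $J$ at its minimizer $f$, the optimality of $h$, and the Lipschitz property with (A). Thus $\kappa\|h-f\|_{\mathcal H}\le\varepsilon$. The positive variables $U_i=\ell_i(h)+\varepsilon$ therefore satisfy

$$
\ell_i(f)\le U_i\qquad\text{and}\qquad\sum_{j=1}^{n+m}U_j\le J(g)+mM+(n+m)\varepsilon=nB\,,
$$

where the second bound compares the minimizer $h$ with $g$. Setting $W_i=U_i/\sum_{j=1}^{n+m}U_j$, we obtain

$$
0\le\ell_i(f)/B\le nW_i\,. \tag{7}
$$

**Counting** The weights $W_1,\dots,W_{n+m}$ are positive and sum to one. They are exchangeable, because $h$ is symmetric. In the expansion of $(\sum_iW_i)^m=1$, there are $(n+m)\cdots(n+1)\ge n^m$ terms with $m$ distinct indices, and each has the same expectation as $\prod_{i\in T}W_i$. Dropping the other terms gives

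$$
n^m\,\mathrm E\prod_{i\in T}W_i\le1\,. \tag{8}
$$

Given the first $n$ examples, the variables $\ell_i(f)/B$, $i\in T$, are independent with mean $L(f)/B$. Hence, by (7) and (8),

$$
\mathrm E\Big[\Big(\frac{L(f)}B\Big)^m\Big]=\mathrm E\prod_{i\in T}\frac{\ell_i(f)}B\le n^m\,\mathrm E\prod_{i\in T}W_i\le1\,.\qquad\square
$$

### 4.2 Passing to the Limit

The next statement contains Theorem 1 of Grandvalet et al. (2008), because $n\lambda_n\ge n\lambda_n^2$ as soon as $\lambda_n\le1$.

**Theorem 1.** *Assume (A) and (B), and let $\lambda_n>0$ satisfy $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$. Then $R(d_{f_n^*})\to R(d^*)$ almost surely. In particular, for a continuous kernel on a compact metric space whose Hilbert space is dense in the continuous functions, the rule $d_{f_n^*}$ is strongly universally consistent.*

*Proof.* For $n\ge2$, take $m_n=\lceil\sqrt{n\lambda_n\log n}\,\rceil$. Then $m_n/\log n\to\infty$ and $m_n/(n\lambda_n)\to0$, hence also $m_n/n\to0$. Fix $g\in\mathcal H$, and let $B_n$ be given by (5) with $m=m_n$. By Lemma 2 and Markov's inequality,

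$$
\mathrm P\big(L(f_n^*)>n^{2/m_n}B_n\big)\le n^{-2}.
$$

Now $n^{2/m_n}\to1$, and $B_n\to L(g)$ almost surely by the law of large numbers for the bounded variables $\ell_i(g)$. The Borel–Cantelli lemma gives $\limsup_nL(f_n^*)\le L(g)$ almost surely. Applying this to a sequence of functions $g$ with $L(g)\to L^*$ shows that $L(f_n^*)\to L^*$ almost surely, and Lemma 1 concludes. $\square$

**Note on the Closest Proof** Estimate (6) is the stability argument of Bousquet and Elisseeff (2002), applied to $m$ examples at once. From stability, their route takes four further steps:

1. bound the loss of the learned function, which here may be of order $\lambda_n^{-1/2}$;
2. bound the mean gap between true and empirical risks by exchanging examples;
3. verify that this gap has bounded differences;
4. invoke McDiarmid's inequality, which itself rests on a martingale decomposition and Hoeffding's lemma.

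The count (8) replaces all four. It needs the loss to be nonnegative, but it needs an upper bound only for the loss of the fixed function $g$.

The ingredients of the count also have antecedents. For $m=1$, Lemma 2 is a leave-one-out argument, and $(n+1)W_{n+1}$ is a conformal e-value (Vovk, 2020). Products over distinct indices were used for tail bounds by Schmidt et al. (1995). Dwork et al. (2015) used high moments to pass from expectation to high probability for differentially private algorithms.

We do not claim the wider range of $\lambda_n$ as new. It is within reach of the sharper and considerably harder bounds for strongly convex criteria (Sridharan et al., 2008; Nguyen-Cung & Nguyen, 2026).

## 5 Conclusion

We derived the strong universal consistency of the double hinge SVM from two elementary comparisons. Moving a misplaced score by a fixed step bounds the excess risk by the excess loss. Training on $m$ additional examples bounds the $m$th moment of the normalized expected loss, which yields almost sure convergence when $\log n\ll m\ll n\lambda_n$.

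The second comparison uses only that the loss is nonnegative, convex and Lipschitz. It therefore applies unchanged to the standard SVM and to kernel logistic regression.
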